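# Tracking Regret of Online ADMM for Networked Microgrids: A Short Proof Using Cumulative Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ma, Wang, Gupta, and Chen bounded the tracking regret and the constraint violation of the online alternating direction method of multipliers (ADMM) for microgrid scheduling. This paper gives a short, self-contained proof of their theorem. The setting has convex Lipschitz costs, bounded global variables and cost gaps, a feasible zero start, and a local constraint matrix of full column rank. The proof bounds the excess cost of each slot by one inner product involving the running sum of the residuals, and then sums it directly. The available text of the theorem is false if read literally. We prove its corrected form, in which the violation is measured by squared residuals and the regret constants are those produced by the original argument. An example attains this regret bound with equality. The violation bound is stronger than the original one, since it does not depend on the movement of the comparator.

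**Index Terms**—Networked microgrids, alternating direction method of multipliers, online convex optimization, tracking regret, constraint violation.

## NOMENCLATURE

*Numbers, sets, and parameters*

| Symbol | Description |
|---|---|
| $T$ | Number of time slots |
| $\mathcal O$ | Set of schedules that meet the local constraints |
| $A,B$ | Matrices of the coupling constraint |
| $a$ | Smallest eigenvalue of $A^\top A$ |
| $b$ | Largest eigenvalue of $B^\top B$ |
| $\rho$ | Penalty parameter |

*Uncertain quantities*

| Symbol | Description |
|---|---|
| $f^t$ | Cost function of slot $t$ |
| $(r^{*t},z^{*t})$ | Comparator in slot $t$ |
| $P$ | Path length of the comparator |

*Decision variables*

| Symbol | Description |
|---|---|
| $r^t,z^t,\lambda^t$ | Local schedule, global variable, and multiplier |
| $\bar r^t$ | Schedule that agrees with $z^t$ |

## I. INTRODUCTION

An operator of networked microgrids must schedule generation before the output of the renewable sources is known. Neighboring microgrids must also agree on the flows and voltages that they share. Ma, Wang, Gupta, and Chen [1] address both needs by running one ADMM iteration in each time slot. Their main result [1, Theorem 3.2] compares the resulting cost with that of the best time-varying schedule and bounds the accumulated disagreement.

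Their proof rests on the analysis of Wang and Banerjee [2], [3]. That analysis combines subgradient inequalities for both primal blocks with a four-point identity and a separate identity for the multiplier [3, Lemmas 1 and 2]. A monotonicity argument then compares two kinds of residual [3, Lemma 4]. To this, [1] adds a lemma that recenters a squared distance whenever the comparator moves, in the manner of [4], [5].

In this paper, we replace this chain with one computation. It has two main features: 1) The multiplier is always orthogonal to the range of $B$. Hence the two residuals merge into one vector, and the excess cost of a slot is bounded by an inner product with the running sum of these vectors. No four-point identity, separate multiplier potential, monotonicity lemma, or recentering lemma is needed. 2) The constraint violation does not depend on the comparator, so it can be bounded by comparing with the starting point. This removes the path terms from its bound.

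The individual tools are known. The orthogonality underlies Spingarn's method of partial inverses [6] and is familiar in consensus ADMM [7, Sec. 7]. The running sum is, up to scaling, the Douglas–Rachford variable [8]. Davis and Yin [9] use that variable to relate objective error to residuals in the offline setting, and Shi and Liu [10] study an online version with a fixed comparator. Summation by parts against a moving comparator goes back to Zinkevich [4], and a form close to ours appears in [11, Lemma 1]. The use of Young's inequality in Theorem 3.2 is standard, and the choice of $\rho$ comes from [2]. Our contribution is the direct derivation. It exploits the absence of a cost on the global variable in [1], whereas [2] and [3] allow such a cost.

Section II sets up the problem. Section III gives the theorem and explains how its statement relates to [1]. Section IV contains exact examples, and Section V concludes. The entire proof consists of Appendix A and the paragraphs following Theorem 3.2.

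## II. PROBLEM FORMULATION

The vector $r$ collects the variables held by the individual microgrids, and $z$ collects the shared flows and voltages. In slot $t\in\{1,\dots,T\}$, the scheduling problem has the form
$$
\text{minimize } f^t(r)\quad\text{subject to}\quad r\in\mathcal O,\quad Ar+Bz=0, \tag{1}
$$
where $\mathcal O$ is convex and $f^t$ is real-valued and convex. We use nothing else about the power network. All spaces are finite-dimensional and Euclidean.

A pair $(r,z)$ is *feasible* if it meets both constraints in (1). A *comparator* is any sequence of feasible pairs $(r^{*t},z^{*t})$, $t=1,\dots,T$. The slot-by-slot optimal solutions considered in [1] are one such sequence. We write
$$
P:=\sum_{t=1}^{T-1}\|z^{*t+1}-z^{*t}\|,\qquad \Delta:=\|z^{*T}\|^2-\|z^{*1}\|^2 .
$$

## III. ANALYSIS OF THE ONLINE DISTRIBUTED ALGORITHM

### A. Online ADMM

Fix $\rho>0$. Once $f^t$ is revealed, the algorithm computes
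$$
\begin{aligned}
r^{t+1}&\in\arg\min_{r\in\mathcal O}\ f^t(r)+\langle\lambda^t,Ar+Bz^t\rangle+\tfrac\rho2\|Ar+Bz^t\|^2,\\
z^{t+1}&\in\arg\min_{z}\ \langle\lambda^t,Ar^{t+1}+Bz\rangle+\tfrac\rho2\|Ar^{t+1}+Bz\|^2,\\
\lambda^{t+1}&=\lambda^t+\rho(Ar^{t+1}+Bz^{t+1}).
\end{aligned} \tag{2}
$$
As in [1], the minimizers are taken to exist, and the cost is charged at a schedule $\bar r^t$ satisfying $A\bar r^t+Bz^t=0$. The tracking regret and the constraint violation are
$$
\bar R(T):=\sum_{t=1}^T\big[f^t(\bar r^t)-f^t(r^{*t})\big], \tag{3}
$$
$$
R_c(T):=\sum_{t=1}^T\Big(\|Ar^{t+1}+Bz^{t+1}\|^2+\|Bz^{t+1}-Bz^t\|^2\Big). \tag{4}
$$
The regret in [1] also contains the indicator of $\mathcal O$ at $\bar r^t$, a schedule that [1] treats as feasible. That regret equals (3) whenever it is finite.

### B. Tracking Regret

Conditions (i)–(iv) below correspond to Assumption 1 of [1]. Condition (v) makes explicit what the constants in its theorem presuppose.

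**Assumption 1:** There are constants $E_f,E_z>0$ and $G,Q\ge0$ such that, for $t=1,\dots,T$:

- (i) $f^t$ is $E_f$-Lipschitz on a set containing $\mathcal O$ and $\bar r^t$.
- (ii) $r^1=0\in\mathcal O$, $z^1=0$, and $\lambda^1=0$.
- (iii) $\|z^{*t}\|\le E_z$.
- (iv) $f^t(r^{t+1})-f^t(r)\ge-G$ for every feasible pair $(r,z)$.
- (v) $a,b>0$, $\|z^t\|\le Q$, and $\|z^{*t}\|\le Q$.

Both bounds come from one lemma about the residual
$$
e^t:=Ar^{t+1}+Bz^t .
$$

**Lemma 3.1:** Suppose that $z^1=0$, $\lambda^1=0$, and $\|z^t\|\le Q$ for $t\le T$. Then $R_c(T)=\sum_{t=1}^T\|e^t\|^2$, and every comparator satisfies
$$
\sum_{t=1}^T\big[f^t(r^{t+1})-f^t(r^{*t})\big]+\frac\rho2R_c(T)\le\frac{\rho b}{2}\|z^{*T}\|^2+\rho bQP. \tag{5}
$$

Appendix A proves the lemma.

**Theorem 3.2:** Under Assumption 1, for every $\rho>0$,
$$
\bar R(T)\le\frac{E_f^2T}{2a\rho}+\frac{\rho b}{2}\|z^{*T}\|^2+\rho bQP,
\qquad R_c(T)\le\frac{2GT}{\rho}. \tag{6}
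$$
In particular, the choice $\rho=\dfrac{E_f\sqrt T}{E_z\sqrt{ab}}$ gives
$$
\bar R(T)\le E_fE_z\sqrt{\frac{bT}{a}}+\frac{E_f\,b\sqrt T}{2E_z\sqrt{ab}}\,\big(\Delta+2QP\big), \tag{7}
$$
$$
R_c(T)\le\frac{2GE_z\sqrt{ab}}{E_f}\sqrt T. \tag{8}
$$

*Proof:* Since $A(r^{t+1}-\bar r^t)=e^t$, condition (i) and Young's inequality give
$$
f^t(\bar r^t)-f^t(r^{t+1})\le\frac{E_f}{\sqrt a}\|e^t\|\le\frac{E_f^2}{2a\rho}+\frac\rho2\|e^t\|^2. \tag{9}
$$
Sum over $t$ and add (5). The terms $\frac\rho2R_c(T)$ cancel, leaving the first bound in (6).

Next apply (5) to the constant comparator $(0,0)$, which is feasible by (ii). The right side vanishes, and the sum on the left is at least $-GT$ by (iv). This is the second bound in (6).

Substituting the stated $\rho$ and using $\|z^{*T}\|^2\le E_z^2+\Delta$ gives (7) and (8). ∎

If (iv) is assumed only along the given comparator, or if $0\notin\mathcal O$, apply (5) to that comparator instead. This yields $R_c(T)\le 2GT/\rho+bE_z^2+b(\Delta+2QP)$, and the regret bound is unaffected.

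### C. Relation to the Original Statement

The available text of [1] needs three corrections. Some of the errors may be typographical.

1) *Parameters.* The eigenvalues are read as those of $A^\top A$ and $B^\top B$, as in [2], where $A$ is invertible. The displayed choice of $\rho$ in [1] lacks $E_z$ and the square root in its denominator. We use the value that appears inside the bounds [1, (34), (35)] and in [2, Theorem 5]. Inequality (6) covers every other value.

2) *Regret.* The printed bound [1, (34)] lacks the first term of (7), and it multiplies the path length by $\rho b/2$ rather than $\rho bQ$. Example 4.1 refutes that bound. Inequality (7) is what the argument indicated in [1] produces, and the same example attains it exactly.

3) *Violation.* The definition [1, (32)] omits the squares that are present in its source [2, (17)]. Without them, [1, (35)] is false by Example 4.2. With them, (8) implies [1, (35)] as printed. Indeed, the right side of that bound is the right side of (8), plus $b(\Delta+2QP)$, plus nonnegative terms. Moreover,
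$$-\Delta\le2Q\|z^{*1}-z^{*T}\|\le2QP.$$

The unsquared violation still has order $\sqrt T$ when the schedules $\bar r^t$ are feasible. The following supplement is proved in Appendix B and is not needed for Theorem 3.2.

**Proposition 3.3:** Let Assumption 1 hold, let $\rho=E_f\sqrt T/(E_z\sqrt{ab})$, and suppose that $\bar r^t\in\mathcal O$ for all $t$. Then $R_c(T)\le4bE_z^2$, and the sum (4) taken without squares is at most $E_z\sqrt{8bT}$.

## IV. NUMERICAL EXAMPLES

All values below are exact. In the first two examples, $A=1$ and $B=-1$. Then $a=b=1$, $\lambda^t=0$, and $\bar r^t=r^t=z^t$.

**Example 4.1 (equality in (7)):** Let $\mathcal O=[-1,1]$, $E_f=E_z=Q=1$, and $G=2$. Take $n=2m+1$ and $T=n^2$. Both our choice of $\rho$ and the printed one equal $n$.

Divide the horizon into one block of $n$ slots followed by $m$ blocks of $2n$ slots. Let $f^t(r)=-\sigma_tr$, where $\sigma_t=1$ in the first block and the sign alternates from block to block. The optimal comparator is $z^{*t}=\sigma_t$, so $P=2m$ and $\Delta=0$. The iterates satisfy $z^{t+1}=z^t+\sigma_t/n$, and therefore
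$$
\bar R(T)=\sum_{k=0}^{n-1}\Big(1-\frac kn\Big)+m\sum_{k=0}^{2n-1}\Big(2-\frac kn\Big)=\frac{n+1}{2}+m(2n+1)=n^2 .
$$
The right side of (7) is $n+2mn=n^2$ as well.

For these data, the right side of [1, (34)] reads
$$
n\big(|z^T|^2-|z^1|^2\big)+\frac n2\sum_{t=1}^{T}|z^{*t+1}-z^{*t}|.
$$
This is at most $n(m+2)$ for any $z^{*T+1}\in[-1,1]$, so it is below the regret whenever $m\ge2$. For $T=25$, the regret is $25$ and the printed bound is at most $20$.

**Example 4.2 (the squares):** Let $\mathcal O=[-\epsilon,\epsilon]$ with $0<\epsilon<1/(4\sqrt T)$, and let $f^t(r)=-r$ for all $t$. Take $E_f=1$, $E_z=Q=\epsilon$, and $G=2\epsilon$. The optimal comparator is constant. With either choice of $\rho$, the iterates increase from $0$ to $\epsilon$, so the unsquared violation is $\epsilon$. The right side of [1, (35)] is $4\epsilon^2\sqrt T<\epsilon$.

**Example 4.3 (rank and feasibility):** Uncoupled private variables, such as those in the microgrid model of [1], make $a=0$. Lemma 3.1 and the second bound in (6) still hold in that case, but a regret bound of the form (7) can fail. Take $r=(x,y)$, $A=(0\ \ 1)$, $B=-1$, and $\mathcal O=[-1,1]^2$. After $\bar r^t=(\bar x^t,\bar y^t)$ is chosen, set $f^t(r)=\sigma_tx$, with $\sigma_t=\pm1$ and $\sigma_t\bar x^t\ge0$. The comparator $r^{*t}=(-\sigma_t,0)$, $z^{*t}=0$ has $P=0$, while $\bar R(T)\ge T$.

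The feasibility of $\bar r^t$ presumed in [1] is also not automatic. Take $A=I_2$, $B=-(1,1)^\top$, $\mathcal O=\{0\}\times[-1,1]$, and $f^1(x,y)=-y$. With $c=\min\{1,1/\rho\}$, we get $r^2=(0,c)$ and $\bar r^2=(c/2,c/2)\notin\mathcal O$. Theorem 3.2 bounds the cost difference (3) even in this case.

## V. CONCLUSION

Under Assumption 1, the corrected tracking regret theorem of [1] follows from one orthogonality relation, one optimality condition, and a direct summation. The regret bound is attained exactly, and the violation bound needs no path-length term.

## APPENDIX A
## PROOF OF LEMMA 3.1

*The $z$-update.* Setting its gradient to zero gives $B^\top\lambda^{t+1}=0$. Since $\lambda^1=0$, every multiplier is orthogonal to the range of $B$. By the multiplier update,
$$
e^t=\frac{\lambda^{t+1}-\lambda^t}{\rho}-B(z^{t+1}-z^t). \tag{10}
$$
The two terms on the right are orthogonal, and their squared norms are the two summands in (4). Hence $R_c(T)=\sum_t\|e^t\|^2$. Summing (10) also gives
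$$
s^t:=e^1+\dots+e^t=\frac{\lambda^{t+1}}{\rho}-Bz^{t+1},\qquad 0\le t\le T. \tag{11}
$$

*The $r$-update.* Its first-order optimality condition, tested at $r^{*t}\in\mathcal O$, gives
$$
\begin{aligned}
f^t(r^{*t})-f^t(r^{t+1})&\ge\big\langle\lambda^t+\rho e^t,\ A(r^{t+1}-r^{*t})\big\rangle\\
&=\big\langle\lambda^t+\rho e^t,\ e^t+B(z^{*t}-z^t)\big\rangle\\
&=\rho\,\big\langle e^t,\ s^t+Bz^{*t}\big\rangle .
\end{aligned} \tag{12}
$$
The second line uses $Ar^{*t}=-Bz^{*t}$. The third uses $B^\top\lambda^t=0$ and $s^t=\lambda^t/\rho-Bz^t+e^t$.

*Summation.* Expanding the square of $s^T=e^1+\dots+e^T$ and summing by parts give, respectively,
$$
\begin{aligned}
\sum_{t=1}^T\langle e^t,s^t\rangle&=\tfrac12R_c(T)+\tfrac12\|s^T\|^2,\\
\sum_{t=1}^T\langle e^t,Bz^{*t}\rangle&=\langle s^T,Bz^{*T}\rangle-\sum_{t=1}^{T-1}\langle B^\top s^t,\ z^{*t+1}-z^{*t}\rangle .
\end{aligned}
$$
By (11), $\|B^\top s^t\|=\|B^\top Bz^{t+1}\|\le bQ$ for $t<T$, so the last sum is at most $bQP$. Also,
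$$
\tfrac12\|s^T\|^2+\langle s^T,Bz^{*T}\rangle\ge-\tfrac12\|Bz^{*T}\|^2\ge-\tfrac b2\|z^{*T}\|^2 .
$$
Thus the right sides of (12) add up to at least $\frac\rho2R_c(T)-\frac{\rho b}2\|z^{*T}\|^2-\rho bQP$. This is (5). ∎

## APPENDIX B
## PROOF OF PROPOSITION 3.3

The pairs $(\bar r^t,z^t)$ now form a comparator. Applying (12) to them and using the first inequality in (9), we obtain
$$
\rho\|e^t\|^2+\langle\lambda^t,e^t\rangle\le\frac{E_f}{\sqrt a}\|e^t\| .
$$
By (10) and orthogonality,
$$
\sum_{t=1}^T\langle\lambda^t,e^t\rangle=\frac1{2\rho}\Big(\|\lambda^{T+1}\|^2-\sum_{t=1}^T\|\lambda^{t+1}-\lambda^t\|^2\Big)\ge-\frac\rho2R_c(T).
$$
Summing the first inequality and applying Cauchy–Schwarz therefore gives $\frac\rho2R_c(T)\le E_f\sqrt{TR_c(T)/a}$. Hence
$$R_c(T)\le\frac{4E_f^2T}{a\rho^2}=4bE_z^2.$$
The unsquared sum has $2T$ terms, so it is at most $\sqrt{2TR_c(T)}\le E_z\sqrt{8bT}$. ∎
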